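\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[2]{\medskip\noindent\textsc{Step #1.} \textbf{#2}}

\title{\bf Flow-Based Discriminant Analysis: Irreducible Bias, Sufficient Scores, and Distribution-Free Risk Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

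\begin{document}
\maketitle

\begin{abstract}
Flow-based discriminant analysis passes the data through an invertible network, trained by maximum likelihood to make the classes Gaussian with a common covariance, and then applies Fisher's rule. We determine what this method learns when the latent model is not assumed to hold. It is not Bayes consistent, even with unlimited data and capacity, but it satisfies a distribution-free guarantee. With $K$ classes, if the Bayes error and the excess negative log-likelihood $\eps$ sum to at most $r$, the misclassification risk is $O(r\sqrt{\log(K/r)})$. This is sharp up to a factor $\sqrt{\log\log(K/r)}$. In particular, as $K$ grows the risk can tend to one while the Bayes error tends to zero. For two equally likely classes, the limiting risk is at most that of the nearest-neighbor rule.

The bias lies entirely in the classifier head. The $K-1$ discriminant scores always support a rule whose excess risk is at most $\sqrt{2\pi\eps}$, for every dimension and number of classes. For two classes, refitting the intercept restores Bayes consistency.
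\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA) is optimal for Gaussian classes with a common covariance, and images, graphs and learned tensor features are rarely of this form. A natural remedy is to learn an invertible map under which they are. Chen, Han and Li (2025) build their semiparametric tensor classifier on this idea. A RealNVP flow is trained by likelihood to carry encoder features to a tensor Gaussian mixture, where a CP low-rank Fisher rule is applied. Their Theorem 4.3 bounds the excess risk by a low-rank approximation error plus terms that vanish with the sample size. Its proof (their Appendix F.2) uses the universality of coupling flows to set the best achievable Kullback--Leibler mismatch to zero.

Universality, however, concerns one distribution at a time. A bijection preserves likelihood ratios, so a single flow generally cannot Gaussianize several overlapping classes (Proposition~\ref{prop:zero}). The model stays misspecified however rich the flow is. The question behind their theorem is therefore still open: \emph{how well does a flow trained by maximum likelihood classify?}

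This paper answers that question for arbitrary class distributions. We first identify the population optimum. It is a Gaussian density tilted by a convex potential, and the excess loss of any flow splits exactly into a density error and a classification loss defined by that potential. RealNVP flows approach this optimum.

Our main results concern Fisher's rule in the learned space. Its risk exceeds the Bayes error by at most a square-root logarithmic factor, in a nonasymptotic bound with an absolute constant (Theorem~\ref{thm:upper}). Nearly all of this factor is necessary (Theorem~\ref{thm:lower}). With many classes, the method is thus reliable when the Bayes error is well below $1/\sqrt{\log K}$, and can fail completely just above that level. For two balanced classes we prove a Cover--Hart inequality. We also give an example in which LDA is Bayes optimal before the flow is trained and is not afterwards (Theorem~\ref{thm:binary}).

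Finally, although the flow cannot fit the model, it moves all the label information into the discriminant scores (Theorem~\ref{thm:suff}). The bias can therefore be removed by refitting the head (Theorem~\ref{thm:refit}).

\subsection{Related Work and Our Distinction}

\textbf{Semiparametric and flow-based discriminant analysis.}
Lin and Jeon (2003) and Han, Zhao and Liu (2013) use coordinatewise transformations and assume that the transformed classes are Gaussian. Flows with Gaussian latent classes are studied by Izmailov et al.\ (2020), Cai and Wang (2020), Fetaya et al.\ (2020) and Ardizzone et al.\ (2020). The last two papers report poor accuracy under pure likelihood training and attribute it to the small weight of the label in the objective. Tezekbayev et al.\ (2026) find degenerate likelihood solutions for unconstrained deep LDA. We know of no earlier description of the misspecified optimum for flows, or of the risk of its classifier.

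\head{Universality and simultaneous transport.}
Teshima et al.\ (2020), Koehler et al.\ (2021) and Draxler et al.\ (2024) study the approximation of a map or of a single distribution by coupling flows. The obstruction to transporting several distributions at once belongs to the comparison of experiments (Blackwell, 1953). Theisen et al.\ (2021) use the related invariance of the Bayes error under flows. Wang and Zhang (2022) prove that deterministic and randomized simultaneous transport have the same cost. Theorem~\ref{thm:attain} is an analogue for the flow likelihood.

\head{Moment measures.}
For fixed class means, our population problem reduces to a Wasserstein proximal step of the entropy (Jordan, Kinderlehrer and Otto, 1998). It is closely related to the moment measure problem (Cordero-Erausquin and Klartag, 2015; Delalande and Farinelli, 2025). Our construction of the potential follows that literature and the variation argument of Gangbo (1994). The multiclass upper bounds need a further idea. We append fictitious latent coordinates to a fitted model and use the fact that they cannot improve on the optimal likelihood.

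\subsection{Notation and Paper Organization}

Let $(X,Y)\in\RR^d\times[K]$, with $K\ge2$, priors $\pi_k>0$ and class distributions $P_k$ that have densities. Tensor predictors are vectorized. Write $\eta=(\PP(Y=k\mid X))_{k\le K}$ for the posterior, $J=\arg\max_k\eta_k$ for the Bayes label, and
\[
\cR^*=\E(1-\eta_J),\qquad \cR_{\rm NN}=\E(1-|\eta|^2)\le 2\cR^* .
\]
These are the Bayes error and the limiting nearest-neighbor error (Cover and Hart, 1967). The Euclidean norm is $|\cdot|$, and $e_k$ are the standard basis vectors. The standard Gaussian measure in any dimension is $\gamma$, its density is $\varphi$, and $\Phi$ is the normal distribution function. We use $H$, $h$ and $\cI$ for Shannon entropy, differential entropy and mutual information. Inside $\KL$, a random vector stands for its law. Unless stated otherwise, $C$ and the constants in $\lesssim$ are absolute.

\head{Organization.}
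Section~\ref{sec:model} solves the population problem. Section~\ref{sec:risk} bounds the risk of the plug-in rule, Section~\ref{sec:refit} removes its bias, and Section~\ref{sec:end} concludes. The appendices contain all proofs.

\section{Flow Discriminant Analysis: The Population Problem}\label{sec:model}

\subsection{The Latent Gaussian Model and Its Relaxation}

A \emph{flow} is a $C^1$ diffeomorphism $g$ of $\RR^d$. The working model is $g(X)\mid Y=k\sim N(\mu_k,\Sigma)$. Multiplying $g$ and the means by $\Sigma^{-1/2}$ changes neither the likelihood nor Fisher's rule. We therefore take $\Sigma=I$, which covers learned Kronecker covariances as well. Any encoder is held fixed, and $X$ denotes its output.

Put $M=(\mu_1,\dots,\mu_K)$ and $Z=g(X)$. Up to an additive constant, the population negative log-likelihood is
\[
\cL(g,M)=\sum_k\pi_k\,\KL\big(g_\#P_k\,\|\,N(\mu_k,I)\big).
\]
The discriminant scores and the plug-in rule are
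\[
S_k=\log\pi_k-\tfrac12|Z-\mu_k|^2,\qquad \Upsilon=\arg\max_kS_k ,
\]
and the risk is $\cR(\Upsilon)=\PP(\Upsilon\ne Y)$.

It helps to allow randomized representations of any dimension. Call a random vector $Z\in\RR^p$ \emph{admissible} if it is independent of $Y$ given $X$ and $\KL(Z\|\gamma)<\infty$. Such a vector has finite entropy and second moment. For $M\in\RR^{p\times K}$ and $c_p=\frac p2\log(2\pi)$, define
\begin{align}
\cL(Z,M)&=\cI(X;Y)-\cI(Z;Y)+\sum_k\pi_k\KL\big(P_{Z\mid Y=k}\,\|\,N(\mu_k,I)\big)\label{eq:L1}\\
&=\cI(X;Y)-h(Z)+\tfrac12\E|Z-\mu_Y|^2+c_p\label{eq:L2}\\
&=\cI(X;Y)+\KL(Z\|\gamma)-\E\ip{Z}{M\eta}+\tfrac12\E|\mu_Y|^2.\label{eq:L3}
\end{align}
The equalities use $h(Z\mid Y)=h(Z)-\cI(Z;Y)$ and $\E[\mu_Y\mid X,Z]=M\eta$. The latter also gives
\begin{equation}\label{eq:V}
\E|Z-\mu_Y|^2=\E|Z-M\eta|^2+V(M),\qquad V(M):=\E|\mu_Y-M\eta|^2 .
\end{equation}
By \eqref{eq:L1} the loss is nonnegative. For a flow of finite loss, $g(X)$ is admissible and $\cL(g(X),M)=\cL(g,M)$. Set
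\[
F(M)=\inf_Z\cL(Z,M),\qquad \cL^*=\inf_{p,M}F(M).
\]

The loss is invariant under a common rigid motion of $Z$ and the means. By \eqref{eq:L3}, projecting $Z$ onto a subspace that contains the means does not increase it. Appending independent standard normal coordinates with zero means does not change it. Hence every dimension $p\ge K-1$ gives the same infimum $\cL^*$.

\subsection{The Optimal Representation}

\begin{theorem}[Exact excess loss]\label{thm:structure}
For every $M$ there is a convex function $U$ on $\RR^K$, with all subgradients in the probability simplex, such that for $u(z)=U(M^\top z)$ the following hold. The function $\rho=e^u\varphi$ is a probability density, and $\nabla u$ pushes $\rho$ forward to the law of $M\eta$. Every admissible $Z$ satisfies
\begin{equation}\label{eq:split}
\cL(Z,M)=F(M)+\KL(Z\|\rho)+\E\,G,\qquad G:=u(Z)+u^*(M\eta)-\ip{Z}{M\eta}\ge0,
\end{equation}
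where $u^*$ is the convex conjugate. The infimum $F(M)$ is attained, exactly when $Z\sim\rho$ and $\nabla u(Z)=M\eta$ almost surely.
\end{theorem}

In a correctly specified model, $U$ is a log-sum-exp function and $\nabla U$ is the softmax used by the head. In general, likelihood training selects a different link, determined by the law of $\eta$, while the head keeps the softmax. This discrepancy causes the bias.

The relaxation loses nothing for the architecture in use. Split the coordinates into two nonempty blocks, $x=(x',x'')$. Let $\mathcal G$ consist of the finite compositions of affine couplings (Dinh et al., 2017)
\[
(x',x'')\mapsto\big(x',\,x''\odot e^{v(x')}+t(x')\big)
\]
and their counterparts with the blocks exchanged, with smooth compactly supported conditioners $v,t$. These are the Tensor RealNVP flows of Chen, Han and Li (2025) with identity mixers and two complementary masks.

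\begin{theorem}[Attainment by coupling flows]\label{thm:attain}
Suppose $d\ge\max\{2,K-1\}$ and $\KL(X\|\gamma)<\infty$. Then $\inf_{g\in\mathcal G}\cL(g,M)=F(M)$ for every $M\in\RR^{d\times K}$. Consequently $\cL^*$ is the infimum of $\cL(g,M)$ both over $\mathcal G$ and over all flows.
\end{theorem}

Say that the classes \emph{overlap} if the graph on $[K]$ that joins $j$ and $k$ whenever $\E\eta_j\eta_k>0$ is connected.

\begin{proposition}[Irreducible mismatch]\label{prop:zero}
If the classes overlap, then $\cL^*=0$ if and only if $\eta$ has the same law as the posterior in some Gaussian model with a common covariance.
\end{proposition}

For two classes, this requires the log-likelihood ratio to be exactly normal within each class.

\begin{remark}
By rotation invariance, the means may be confined to any subspace of dimension $K-1$. If some tensor mode has at least this size, the subspace can lie in a single fiber, and every discriminant tensor then has CP rank at most one. With a sufficiently rich flow, a CP rank constraint therefore costs nothing in likelihood.
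\end{remark}

\section{Theoretical Analysis of the Plug-in Rule}\label{sec:risk}

A \emph{fitted model} is a pair $(Z,M)$ with $Z$ admissible, and its \emph{excess loss} is
\[
\eps=\cL(Z,M)-\cL^* .
\]
For a flow in the setting of Theorem~\ref{thm:attain}, this is the gap in expected log-likelihood, in nats per observation, to the best value that flows can reach. It combines the errors due to finite data, finite architecture and optimization.

\head{Any number of classes.}
The first bound places no condition on the dimension, the priors or the shape of the classes.

\begin{theorem}[Upper bound of misclassification risk]\label{thm:upper}
For every fitted model and every $r\in(0,1/2]$ with $\cR^*+\eps\le r$,
\[
\cR(\Upsilon)\le C\,r\sqrt{\log(K/r)} .
\]
\end{theorem}

The risk thus vanishes whenever $r\sqrt{\log K}\to0$. A direct comparison of cross-entropy with the optimal likelihood (Lemma~\ref{lem:apriori}) gives only $r\log(K/r)$. The square root comes from approximate stationarity in the means and Gaussian isoperimetry.

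\begin{theorem}[Lower bound of misclassification risk]\label{thm:lower}
Let $K=2\ell+1$ with $\ell\ge1$, let $d\ge K-1$ and $w\in(0,1)$, and suppose $\Lambda=\log(\ell/w)$ is sufficiently large. There is a distribution satisfying the hypotheses of Theorem~\ref{thm:attain} with
\[
\cR^*\le r:=w\sqrt{8\log\Lambda/\Lambda},
\]
for which every sequence of fitted flows with $\eps_n\to0$ has
\[
\liminf_n\cR(\Upsilon_n)\ge(1-o(1))\,w=(1-o(1))\,r\sqrt{\frac{\log(K/r)}{8\log\log(K/r)}} .
\]
Here $o(1)\to0$ as $\Lambda\to\infty$, uniformly in $\ell$, $d$ and $w$.
\end{theorem}

Taking $\ell\to\infty$ and $w\to1$ gives a Bayes error of order at most $\sqrt{\log\log K/\log K}$, while the optimally trained classifier is almost always wrong. Taking $\ell=1$ and $w\to0$ shows that no constant-factor guarantee holds uniformly over the priors, even for three classes. In the construction, a little noise pulls the mean of a class away from the bulk of its latent points. A much rarer class in the same region keeps its mean there and wins the comparison of scores.

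\head{Two balanced classes.}
For $K=2$, let $\Delta=|\mu_2-\mu_1|$ be the fitted Mahalanobis separation. When $\Delta>0$, put
\[
\delta(\eps,\Delta)=2\sqrt{\eps/\Delta}+\sqrt{\eps/2}.
\]

\begin{theorem}[Cover--Hart inequality for flows]\label{thm:binary}
Let $K=2$ and $\pi_1=\pi_2$.

\noindent(i) Every fitted model with $\Delta>0$ satisfies
\[
\cR(\Upsilon)\le\cR_{\rm NN}+\delta(\eps,\Delta)\le2\cR^*(1-\cR^*)+\delta(\eps,\Delta).
\]
(ii) Suppose $\eta_2=0$ with probability $1/3$ and $\eta_2=3/4$ with probability $2/3$, so that $\cR^*=1/6$ and $\cR_{\rm NN}=1/4$. Then every sequence of fitted flows with $\eps_n\to0$ has $\liminf_n\cR(\Upsilon_n)>1/5$.
\end{theorem}

\begin{remark}
For an instance of (ii), take a tensor with independent uniform $[0,1]$ entries, and add $10$ to its first entry on the event $\eta_2=3/4$. The mode-wise covariances are diagonal and the discriminant tensor has rank one. Tensor LDA thresholds the first entry at $43/6$, which is the Bayes rule. Training the flow to optimality makes the classifier strictly worse. The term missing from the analysis of Chen, Han and Li (2025) is therefore a real bias in the risk.
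\end{remark}

\section{Bayes Consistency via Refitting the Head}\label{sec:refit}

Let $S=(S_k-S_1)_{k=2}^K$, and let $\cR^*(S)$ be the smallest risk of a classifier that sees only $S$.

\begin{theorem}[Sufficiency of the scores]\label{thm:suff}
Every fitted model satisfies
\[
\E\big|\eta-\E[\eta\mid S]\big|\le\sqrt{4\pi\eps},\qquad \cR^*(S)-\cR^*\le\sqrt{2\pi\eps}.
\]
\end{theorem}

Likelihood training is thus a consistent nonlinear dimension reduction without any latent Gaussian assumption. Any universally consistent classifier trained on the scores has limiting excess risk at most $\sqrt{2\pi\eps}$, including in the examples of Theorem~\ref{thm:lower}.

The order $\sqrt\eps$ cannot be improved. Let $\eta_2=\frac12\pm s$ with equal probabilities, let $M=0$, and let $Z\sim\gamma$ be independent of the data. Then $\eps\le\cI(X;Y)\le4s^2$, and the excess risk is $s$.

For two classes, only one number needs refitting. Define
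\[
T=\ip{Z-(\mu_1+\mu_2)/2}{\mu_2-\mu_1}/\Delta ,
\]
and let $\cR(\tau)$ be the risk of predicting class 2 when $T>\tau$.

\begin{theorem}[Refitted intercept]\label{thm:refit}
Let $K=2$, with arbitrary priors, and fix a fitted model with $\Delta>0$. Let $\hat\tau\in[-\infty,\infty]$ minimize the number of errors on $n$ fresh labeled observations. With probability at least $1-\alpha$,
\[
\cR(\hat\tau)-\cR^*\le\delta(\eps,\Delta)+\sqrt{8\log(4/\alpha)/n}.
\]
\end{theorem}

\begin{remark}
If $P_1\ne P_2$, then $\Delta$ stays bounded away from zero as $\eps\to0$. Indeed, Theorem~\ref{thm:suff} with $M=0$ and $Z\sim\gamma$ gives $\cL^*<\cI(X;Y)$. On the other hand, \eqref{eq:L3} and fact (F1) of Appendix~\ref{app:lem} give $F(M)\ge\cI(X;Y)-\log\int e^{\max_k\ip z{\mu_k}}d\gamma$, which tends to $\cI(X;Y)$ as $M\to0$. So whenever training achieves $\eps=O(\sqrt{\log n/n})$, the refitted rule has excess risk $O((\log n/n)^{1/4})$. This is the flow rate stated by Chen, Han and Li (2025), now with no Gaussianizability assumption and no low-rank bias.
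\end{remark}

\section{Conclusion}\label{sec:end}

A flow trained toward a Gaussian mixture learns a sufficient representation and pairs it with a biased head. We bounded the bias for all class distributions, showed that the bound is nearly attained, and removed the bias by refitting.

A factor $\sqrt{\log\log(K/r)}$ remains between Theorems~\ref{thm:upper} and~\ref{thm:lower}. We have not bounded the network size or sample size needed to make $\eps$ small, which requires regularity assumptions. The upper bounds apply to any encoder once it is fixed. Whether training the encoder jointly by cross-entropy avoids the examples behind the lower bounds is open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Ardizzone, L., Mackowiak, R., Rother, C. and K\"othe, U. (2020). Training normalizing flows with the information bottleneck for competitive generative classification. arXiv:2001.06448.

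Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

Cai, Y. and Wang, D. (2020). Deep generative LDA. arXiv:2010.16138.

Chen, E., Han, Y. and Li, J. (2025). High-dimensional tensor discriminant analysis: low-rank discriminant structure, representation synergy, and theoretical guarantees. arXiv:2512.12122.

Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. \emph{J. Funct. Anal.} 268.

Cover, T. and Hart, P. (1967). Nearest neighbor pattern classification. \emph{IEEE Trans. Inform. Theory} 13.

Delalande, A. and Farinelli, S. (2025). Regularized moment measures. arXiv:2506.13218.

Dinh, L., Sohl-Dickstein, J. and Bengio, S. (2017). Density estimation using Real NVP. \emph{ICLR}.

Draxler, F., Wahl, S., Schn\"orr, C. and K\"othe, U. (2024). On the universality of volume-preserving and coupling-based normalizing flows. arXiv:2402.06578.

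Fetaya, E., Jacobsen, J.-H., Grathwohl, W. and Zemel, R. (2020). Understanding the limitations of conditional generative models. arXiv:1906.01171.

Gangbo, W. (1994). An elementary proof of the polar factorization of vector-valued functions. \emph{Arch. Rational Mech. Anal.} 128.

Han, F., Zhao, T. and Liu, H. (2013). CODA: high dimensional copula discriminant analysis. \emph{JMLR} 14.

Izmailov, P., Kirichenko, P., Finzi, M. and Wilson, A. G. (2020). Semi-supervised learning with normalizing flows. \emph{ICML}.

Jordan, R., Kinderlehrer, D. and Otto, F. (1998). The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.} 29.

Koehler, F., Mehta, V. and Risteski, A. (2021). Representational aspects of depth and conditioning in normalizing flows. arXiv:2010.01155.

Lin, Y. and Jeon, Y. (2003). Discriminant analysis through a semiparametric model. \emph{Biometrika} 90.

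Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18.

McCann, R. J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.} 128.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206.

Teshima, T., Ishikawa, I., Tojo, K., Oono, K., Ikeda, M. and Sugiyama, M. (2020). Coupling-based invertible neural networks are universal diffeomorphism approximators. arXiv:2006.11469.

Tezekbayev, M., Bolatov, A. and Assylbekov, Z. (2026). Simplex deep linear discriminant analysis. arXiv:2601.01679.

Theisen, R., Wang, H., Varshney, L. R., Xiong, C. and Socher, R. (2021). Evaluating state-of-the-art classification models against Bayes optimality. arXiv:2106.03357.

Wang, R. and Zhang, Z. (2022). Simultaneous optimal transport. arXiv:2201.03483.
\par}

\appendix
\bigskip
\begin{center}{\Large Supplementary Material}\end{center}

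The standard facts (F1)--(F4) are stated in Appendix~\ref{app:lem}. The proofs of Theorems~\ref{thm:structure}, \ref{thm:attain} and~\ref{thm:suff} use none of the lemmas there.

\section{Proofs for Section~\ref{sec:model}}

\subsection{Proof of Theorem~\ref{thm:structure}}

Let $\mathcal P$ be the convex hull of the means, and let $\mathcal U$ be the set of finite convex functions with all subgradients in $\mathcal P$. Consider
\[
\mathcal J(u)=\log\int e^u\,d\gamma+\E u^*(M\eta),\qquad u\in\mathcal U .
\]
This functional is invariant under adding constants, and it is finite at $\max_k\ip{\cdot}{\mu_k}$. The set $\{u\in\mathcal U:u(0)=0\}$ is compact for locally uniform convergence. On it the first term is continuous. The second is lower semicontinuous by Fatou's lemma, since $u^*\ge0$ is a supremum of continuous functionals of $u$. So a minimizer $u$ exists, and we normalize it by $\int e^ud\gamma=1$.

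For continuous $f$ on $\mathcal P$, put $u_t(z)=\max_{m\in\mathcal P}\{\ip zm-u^*(m)-tf(m)\}$. Then $u_t\in\mathcal U$, $u_0=u$, $|u_t-u|\le|t|\,\|f\|_\infty$, and $u_t^*\le u^*+tf$ on $\mathcal P$. Minimality gives
\[
\log\int e^{u_t}d\gamma+t\,\E f(M\eta)\ge0\quad\text{for all }t\in\RR .
\]
Where $u$ is differentiable, the maximizer at $t=0$ is uniquely $\nabla u(z)$, so $\partial_tu_t(z)|_{t=0}=-f(\nabla u(z))$. Differentiating at $t=0$ yields $\int f(\nabla u)\rho=\E f(M\eta)$, which is the push-forward property. The function $U(s)=\max_q\{\ip sq-u^*(Mq)\}$, with $q$ ranging over the simplex, satisfies $U(M^\top z)=u(z)$.

Substitute $\KL(Z\|\gamma)=\KL(Z\|\rho)+\E u(Z)$ into \eqref{eq:L3}. This gives \eqref{eq:split} with the constant $\cI(X;Y)+\frac12\E|\mu_Y|^2-\E u^*(M\eta)$ in place of $F(M)$. The other two terms vanish exactly when $Z\sim\rho$ and $M\eta=\nabla u(Z)$. Both conditions hold for the \emph{canonical minimizer} $Z^\circ$, which is drawn, given $(X,Y)$, from $\rho$ conditioned on $\nabla u=M\eta$. It is admissible because $u$ is Lipschitz. Hence the constant is $F(M)$.\qed

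\subsection{Proof of Theorem~\ref{thm:attain}}

Fix an admissible $Z\in\RR^d$. We construct flows whose loss is asymptotically at most $\cL(Z,M)$. By change of variables,
\begin{equation}\label{eq:nll}
\cL(g,M)=c_d-h(X\mid Y)+\E\big[\tfrac12|g(X)-\mu_Y|^2-\log|\det Dg(X)|\big].
\end{equation}

\step{I}{Step conditioners.}
Boxes below are bounded and half-open. Let $\mathcal G_0$ be the group generated by couplings whose conditioners are finite linear combinations of indicators of boxes. Given $g\in\mathcal G_0$, mollify its conditioners to obtain $g_n\in\mathcal G$. Almost every point has a neighborhood on which $g_n=g$ for all large $n$. Also, $|g_n(x)|/(1+|x|)$ and $|\log\det Dg_n|$ are bounded uniformly in $n$ and $x$. By dominated convergence, it suffices to evaluate \eqref{eq:nll} on $\mathcal G_0$.

\step{II}{Swapping boxes.}
Identify any two boxes by the coordinatewise increasing affine map between them. The \emph{swap} of two disjoint boxes exchanges them in this way and fixes all other points. Let $A,A'$ be disjoint boxes in the first block, and $B,B'$ disjoint boxes in the second.

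Let the coupling $\alpha$ apply the affine map that takes $A$ to $A'$ to the first block whenever $x''\in B$. Let $\beta$ apply the map that takes $B$ to $B'$ to the second block whenever $x'\in A$. Let $\sigma$ swap $A\times B$ and $A'\times B$. The maps $\alpha$ and $\sigma$ agree on $\{x'\in A\}$, and $\beta$ is the identity outside this set. Therefore
\[
\alpha\beta\alpha^{-1}\beta^{-1}=\sigma\,(\beta\sigma\beta^{-1}),
\]
where the last factor swaps $A\times B'$ and $A'\times B$. This is the familiar commutator construction of a 3-cycle.

By symmetry, $\mathcal G_0$ contains every 3-cycle of the four product boxes, hence every even permutation of them. Take $B,B'$ to be the halves of a box $B_0$. A double transposition then swaps $A\times B_0$ and $A'\times B_0$. The same holds with the blocks exchanged. Conjugating one such swap by another shows that $\mathcal G_0$ contains the swap of any two boxes whose projections on both blocks are disjoint.

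\step{III}{Rearranging a cube.}
Let $A_i$ be finitely many disjoint boxes in a cube $\Omega$ that cover it up to a set of $X$-probability zero. Let $B_i$ be equally many disjoint boxes in $\Omega$. Let $g_0$ map each $A_i$ onto $B_i$ and be the identity outside $\Omega$.

For large $t$, swap each $A_i$ with $A_i+t\mathbf 1$, and then each $A_i+t\mathbf 1$ with $B_i$. The resulting element of $\mathcal G_0$ equals $g_0$ almost surely outside $\Omega+t\mathbf 1$. On that translate, its log-Jacobian and $|g(x)|/(1+|x|)$ are bounded independently of $t$. As $t\to\infty$, its loss therefore tends to the value of \eqref{eq:nll} at $g_0$.

\step{IV}{Choosing the boxes.}
We may assume that $Z$ is bounded. Indeed, replace $Z$ by an independent uniform point of the unit cube when $|Z|>b$. As $b\to\infty$ these vectors converge to $Z$ in $L^2$, and concavity of entropy gives $\liminf h\ge h(Z)$.

For large $n$, divide $\Omega=[-n,n)^d$ into cubes $\Omega_i$ of side $2^{-n}$, and put $w_{ij}=\PP(X\in\Omega_i,Z\in\Omega_j)$. Omitting pairs with $w_{ij}=0$, cut $\Omega_i$ into slabs $A_{ij}$ and $\Omega_j$ into slabs $B_{ij}$ such that
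\[
\PP(X\in A_{ij})=w_{ij},\qquad {\rm vol}(B_{ij})={\rm vol}(\Omega_j)\,w_{ij}/\PP(Z\in\Omega_j).
\]
Let $g_0$ map $A_{ij}$ onto $B_{ij}$. On $\{X\in\Omega\}$, the pair of grid cubes containing $(X,g_0(X))$ has the same law as the pair containing $(X,Z)$. The conditional expectation of $\eta$ given the grid cube of $X$ converges to $\eta$ in $L^2$. Hence $\E|g_0(X)-\mu_Y|^2\to\E|Z-\mu_Y|^2$.

Let $p,f$ be the densities of $X,Z$, and let $p_n,f_n$ be their grid averages. The log-sum inequality gives
\[
\E\log\det Dg_0(X)=\sum w_{ij}\log\frac{{\rm vol}(B_{ij})}{{\rm vol}(A_{ij})}\ge\int_\Omega p_n\log p_n-\E[\log f_n(Z);X\in\Omega].
\]
The integral has lower limit at least $-h(X)$. This follows from Fatou's lemma applied to $p_n\log(p_n/\varphi)-p_n+\varphi\ge0$ and the convergence of second moments. Since $\log(f_n/f)\le f_n/f-1$, the last expectation is at most
\[
\E[\log f(Z);X\in\Omega]+\PP(X\notin\Omega)\longrightarrow-h(Z).
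\]
Thus \eqref{eq:nll} at $g_0$ has upper limit at most \eqref{eq:L2}.\qed

\subsection{Proof of Proposition~\ref{prop:zero}}

Suppose $\cL^*=0$. Lemma~\ref{lem:limit} provides a pair of zero loss. By \eqref{eq:L1}, $(Z,Y)$ follows a Gaussian model and $\cI(X;Y\mid Z)=0$, so the posterior given $Z$ equals $\eta$.

Conversely, suppose $\eta$ has the law of a Gaussian posterior. Given $X$, draw $Z$ from that Gaussian mixture conditioned on its posterior being $\eta$. Then $(Z,Y)$ follows the Gaussian model and $Z$ is sufficient, so \eqref{eq:L1} vanishes.\qed

\section{Proofs for Section~\ref{sec:risk}}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $L=\log(K/r)>1$. Lemma~\ref{lem:apriori} gives $V(M)\lesssim rL$.

\step{I}{Lifting to an almost stationary model.}
For $t\in[1,2]$ and an independent standard normal vector $\xi$, set
\[
N=\begin{pmatrix}M/\sqrt L\\ I_K\end{pmatrix},\qquad M_t=\begin{pmatrix}M\\ tN\end{pmatrix},\qquad Z_t=\begin{pmatrix}Z\\ tN\eta+\xi\end{pmatrix}.
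\]
Then $V(N)=V(M)/L+\cR_{\rm NN}\lesssim r$ and $V(M_t)\lesssim rL$. Since $h(Z_t)\ge h(Z)+h(\xi)$, formula \eqref{eq:L2} gives
\begin{equation}\label{eq:lift}
\cL^*\le F(M_t)\le\cL(Z_t,M_t)\le\cL(Z,M)+\tfrac{t^2}2V(N)\le\cL^*+Cr .
\end{equation}
By \eqref{eq:L3}, $F(M_t)-\frac{t^2}2\E|Ne_Y|^2$ is a finite concave function of $t\in\RR$. So $F(M_t)$ is absolutely continuous, and by \eqref{eq:lift} it has derivative at least $-Cr$ at some $t\in(1,2)$. Fix this $t$.

Let $U,u,\rho$ and the minimizer $Z^\circ$ be given by Theorem~\ref{thm:structure} for $M_t$. Write $W$ for the block of $Z^\circ$ that corresponds to $tN$. The function $t'\mapsto\cL(Z^\circ,M_{t'})$ touches $F(M_{t'})$ from above at $t$, so their derivatives agree. By \eqref{eq:L3}, the common value is $tV(N)-\E\ip{W-tN\eta}{N\eta}$. Therefore
\begin{equation}\label{eq:stat}
\E\ip{W-tN\eta}{N\eta}\lesssim r .
\end{equation}
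Because $M_t$ is injective, $q(z)=\nabla U(M_t^\top z)$ exists almost everywhere and $q(Z^\circ)=\eta$. The law $P^\circ$ of $(Z^\circ,Y)$ thus has density $q_k\rho$. Let $Q$ be the Gaussian model with density $\pi_k\varphi_k$, where $\varphi_k=\varphi(\cdot-M_te_k)$.

\step{II}{The lifted optimum is close to Gaussian.}
We claim that
\begin{equation}\label{eq:tv}
{\rm TV}(P^\circ,Q)\lesssim r\sqrt L .
\end{equation}
Suppose first that $U$ is smooth with bounded Hessian. Put $\Gamma=\nabla^2U(M_t^\top z)\succeq0$ and $\kappa=\tr(N\Gamma N^\top)$. We have $\nabla\log\rho=M_tq-z$. Integration by parts in the last block $w$ of $z$ gives
\[
D:=\int\ip{w-tNq}{Nq}\rho=t\int\kappa\rho .
\]
Since $I_K\preceq N^\top N$ and $M_t^\top M_t\preceq5L\,N^\top N$,
\[
|\nabla q_k|^2=|M_t\Gamma e_k|^2\le\tr(M_t\Gamma M_t^\top)\,\Gamma_{kk}\le5L\kappa^2 .
\]
Let $\chi_k=(2q_k-1)_+$ and $\pi_k'=\int\chi_k\rho$. At most one $\chi_k$ is positive at each point, so $\sum_k\int|\nabla\chi_k|\rho\le2\sqrt{5L}\,D$. Apply (F3) to $\chi_k\rho/\varphi_k$ under the density $\varphi_k$, using $\nabla\log(\rho/\varphi_k)=M_t(q-e_k)$. Summing over $k$ yields
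\begin{equation}\label{eq:poin}
\sum_k\int|\chi_k\rho-\pi_k'\varphi_k|\le\sqrt{\frac\pi2}\,\Big\{2\sqrt{5L}\,D+\sum_k\int\chi_k\,|M_t(q-e_k)|\,\rho\Big\}.
\end{equation}
This inequality is homogeneous in $\rho$ and involves no second derivatives. A general $U$ is Lipschitz, so its mollifications converge uniformly, have bounded Hessians, and have simplex-valued gradients that converge almost everywhere. Dominated convergence extends \eqref{eq:poin} to our $U$.

By \eqref{eq:stat}, $D\lesssim r$. Next, $\chi_k\le q_k$, and $\chi_k=0$ unless $k$ is the Bayes label. The identity $\eta_JM_t(e_J-\eta)=-\sum_{j\ne J}\eta_jM_t(e_j-\eta)$ and the Cauchy--Schwarz inequality bound the last sum in \eqref{eq:poin} by $\sqrt{\cR^*V(M_t)}\lesssim r\sqrt L$. Finally,
\[
\sum_k\int(q_k-\chi_k)\rho=\sum_k(\pi_k-\pi_k')\le2\cR^* .
\]
These bounds and the triangle inequality prove \eqref{eq:tv}.

\step{III}{The original head under $Q$.}
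By \eqref{eq:tv}, the Bayes error of $Q$ is $O(r\sqrt L)$. Regard $\Upsilon$ as a function of the first block of $z$. Under $Q$, condition on $Y=j$ and on a first block for which $\Upsilon=k\ne j$.

If $|\mu_j-\mu_k|^2\le8L$, the two means of the last block are within distance $2\sqrt{10}$. With conditional probability at least $\Phi(-\sqrt{10})$, that block is strictly closer to the mean of class $k$, and then the Bayes rule of $Q$ errs. Such pairs therefore contribute $O(r\sqrt L)$ to $Q(\Upsilon\ne Y)$.

For the remaining pairs, bounding the smaller of two weighted densities by their geometric mean gives
\[
Q(Y=j,\Upsilon=k)\le\sqrt{\pi_j\pi_k}\,e^{-|\mu_j-\mu_k|^2/8}.
\]
These terms sum to at most $Ke^{-L}=r$. Hence $Q(\Upsilon\ne Y)\lesssim r\sqrt L$.

\step{IV}{Return to the fitted model.}
Let $v_k$ be the vector supported on the last $K$ coordinates with $M_t^\top v_k=e_k$, so that $|v_k|\le1$. Put $s=1/\sqrt{2L}$, and let $G$ be the gap in \eqref{eq:split} for $(Z_t,M_t)$. By \eqref{eq:lift}, $\E G+\KL(Z_t\|\rho)\lesssim r$. The definition of $u^*$ and convexity give, almost surely for every $k$,
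\begin{equation}\label{eq:shift}
G\ge u(Z_t)-u(Z_t-sv_k)-s\eta_k\ge s\{q_k(Z_t-sv_k)-\eta_k\}.
\end{equation}
Define $b(z)=1-q_\Upsilon(z-sv_\Upsilon)\in[0,1]$. Take $k=\Upsilon$ in \eqref{eq:shift}, and apply (F1) with $e^b\le1+2b$:
\[
\cR(\Upsilon)=\E(1-\eta_\Upsilon)\le\frac{\E G}s+\KL(Z_t\|\rho)+2\int b\rho\lesssim r\sqrt L+\E_Qb .
\]
The last step uses \eqref{eq:tv}. Moreover,
\[
\E_Qb\le Q(\Upsilon\ne Y)+\sum_k\pi_k\int(1-q_k(z))\,\varphi_k(z+sv_k)\,dz .
\]
Under the shifted density, the ratio $\varphi_k(z+sv_k)/\varphi_k(z)$ exceeds $e^2$ with probability at most $e^{-1/(2s^2)}\le r$. The sum is therefore at most
\[
r+e^2\,\E_Q(1-q_Y)\le r+e^2\{\cR_{\rm NN}+{\rm TV}(P^\circ,Q)\}\lesssim r\sqrt L .
\]
Together with Step III, this completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\step{I}{Construction.}
Put $\beta=\sqrt{2\log\Lambda/\Lambda}$. Take disjoint unit cubes in $\RR^d$, numbered $0,\dots,\ell$. There are three kinds of classes, each uniform within any cube that it occupies.
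\begin{itemize}
\item Class $O$ has prior $1-w$ and lies in cube $0$.
\item For $1\le j\le\ell$, class $A_j$ has prior $(1-\beta)w/\ell$. It lies in cube $j$ with probability $1-\beta$, and in cube $0$ otherwise.
\item Class $B_j$ has prior $\beta w/\ell$ and lies in cube $j$.
\end{itemize}
The classes overlap. Predicting $O$ on cube $0$ and $A_j$ on cube $j$ shows that $\cR^*\le2\beta w=r$. Since $\log(K/r)\sim\Lambda$, Lemma~\ref{lem:apriori} gives $\cL^*=o(w\Lambda)$.

By Lemma~\ref{lem:limit} and the portmanteau theorem, it suffices to prove that every minimizer $(Z,M)$ has $\PP(\max_kS_k>S_Y)\ge(1-o(1))w$.

\step{II}{Geometry of a minimizer.}
The posterior takes a different constant value on each cube. By Lemma~\ref{lem:limit}, so does $M\eta$. Call its values $m_j$, and let $\cC_j=\{z:m_j\in\partial u(z)\}$. These sets are convex and disjoint up to null sets, and $u$ is affine on each. Almost surely, $X$ is in cube $j$ exactly when $Z\in\cC_j$. Given that cube, $Z$ is independent of $Y$ and has the law $N(m_j,I)$ conditioned on $\cC_j$.

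Let $c_j$ be the mean of this law, and translate so that $c_0=0$. Since $\mu_k=\E[Z\mid Y=k]$,
\[
\mu_O=0,\qquad\mu_{A_j}=(1-\beta)c_j,\qquad\mu_{B_j}=c_j .
\]

\step{III}{Most centers are far from the origin.}
Class $O$ is supported on $\cC_0$, so its divergence from $\gamma$ is at least $-\log\gamma(\cC_0)\ge\sum_{j\ge1}\gamma(\cC_j)$. By \eqref{eq:L1}, $(1-w)\sum_{j\ge1}\gamma(\cC_j)\le\cL^*$, and hence
\[
\sum_{j\ge1}\gamma(\cC_j)\le\cL^*+w\le w\Lambda .
\]
Also by \eqref{eq:L1}, the divergences $D_j=\KL(P_{Z\mid A_j}\|N(\mu_{A_j},I))$ have average $o(\Lambda)$. By Markov's inequality, all but a fraction $o(1)$ of the indices satisfy both $\gamma(\cC_j)\le\Lambda^2e^{-\Lambda}$ and $D_j=o(\Lambda)$. For these indices, data processing with the event $\cC_j$ gives
\[
\tfrac12|\mu_{A_j}|^2+D_j=\KL(P_{Z\mid A_j}\|\gamma)\ge(1-\beta)(\Lambda-2\log\Lambda)-\log2 .
\]
Thus $|c_j|^2\ge\Lambda$ when $\Lambda$ is large.

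\step{IV}{The rare class wins.}
For such an index, put $v^2=\beta^2|c_j|^2\ge2\log\Lambda$. Then $\log(1/\beta)\le v^2/4$, and
\[
S_{B_j}-S_{A_j}=\beta\ip{c_j}{Z-c_j}+\frac{v^2}2+\log\frac\beta{1-\beta}\ge\beta\ip{c_j}{Z-c_j}+\frac{v^2}4 .
\]
Given cube $j$, the random term has mean zero, and its variance is at most $v^2$ by (F4). Chebyshev's inequality shows that $S_{B_j}>S_{A_j}$ with conditional probability at least $1-8/\log\Lambda$. The event that $X$ is in cube $j$ and $Y=A_j$ has probability $(1-\beta)^2w/\ell$. Summing over these indices proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:binary}}

We use the one-dimensional notation of Lemma~\ref{lem:transfer}, and
\[
\psi(x)=\frac{\Phi(x)}{\varphi(x)}=\int_0^\infty e^{xy-y^2/2}\,dy .
\]
The function $\psi$ is increasing and log-convex.

\head{Part (i).}
The rule $\Upsilon$ thresholds at zero, so by Lemma~\ref{lem:transfer} it suffices to show $\cR^\circ(0)\le\cR_{\rm NN}$. We have
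\[
1-2\cR^\circ(0)=a^{-1}\int m\,{\rm sgn}(z)\rho,\qquad 1-2\cR_{\rm NN}=a^{-2}\int m^2\rho .
\]
The claim is therefore
\begin{equation}\label{eq:nn}
\int_0^\infty m(a-m)\rho\ge\int_{-\infty}^0m(a+m)\rho .
\end{equation}
Equal priors give $\int m\rho=0$, and then $\rho'=(m-z)\rho$ gives $\int z\rho=0$.

If $m(0-)\le0\le m(0+)$, then \eqref{eq:nn} is immediate. Otherwise, after a reflection, $m(0-)>0$. There is then $z_0\in(0,\infty)$ such that $m\le0$ to the left of $-z_0$ and $m>0$ to its right. Since $m$ is nondecreasing, \eqref{eq:nn} follows from
\begin{equation}\label{eq:nn2}
\int_0^\infty(a-m)\rho\ge\int_{-z_0}^0(a+m)\rho .
\end{equation}

The weight $\omega(z)=1+a\psi(a-z)$ is positive and decreasing, and it solves $\omega'+(a-z)\omega=-z$. Hence $(\omega\rho)'=-z\rho-\omega(a-m)\rho$. Integrating this identity and its reflection gives, for $x\ge0$,
\begin{align*}
B(x):=\int_0^x\omega(z)(a-m)\rho\,dz&=\omega(0)\rho(0)-\omega(x)\rho(x)-\int_0^xz\rho(z)\,dz,\\
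A(x):=\int_{-x}^0\omega(-z)(a+m)\rho\,dz&=\omega(0)\rho(0)-\omega(x)\rho(-x)-\int_0^xz\rho(-z)\,dz .
\end{align*}
Since $\int z\rho=0$, we have $A(\infty)=B(\infty)$. The potential $u$ increases on $[-z_0,z_0]$, so $\rho(z)\ge\rho(-z)$ on $[0,z_0]$, and $B\le A$ there. As $1/\omega$ is increasing,
\[
\int_0^\infty\frac{dB}\omega\ge\frac{B(\infty)}{\omega(z_0)}-\int_0^{z_0}B\,d(1/\omega)\ge\frac{A(z_0)}{\omega(z_0)}-\int_0^{z_0}A\,d(1/\omega)=\int_0^{z_0}\frac{dA}\omega .
\]
This is \eqref{eq:nn2}. The bound $\cR_{\rm NN}\le2\cR^*(1-\cR^*)$ is Jensen's inequality.

\head{Part (ii).}
By Lemma~\ref{lem:limit}, it suffices to treat a minimizer, which we project onto the line through its means. Since $\eta$ is a function of $M\eta$, we have $a>0$. Ties then have probability zero, so the risks converge along the subsequence.

The function $m$ equals $-a$ below some point $\tau$ and $a/2$ above it, and these regions have masses $1/3$ and $2/3$. Thus $\E m(Z)^2=a^2/2$. From $\mu_k=\E[Z\mid Y=k]$ we get $\E Zm(Z)=a^2$, and integration by parts gives $\E Z^2=1+a^2$. The Cauchy--Schwarz inequality yields $a^4\le(1+a^2)a^2/2$, so $a\le1$.

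The two masses equal $\rho(\tau)\psi(y)$ and $\rho(\tau)\psi(x)$, where $y=a+\tau$ and $x=a/2-\tau$. Hence $\psi(x)=2\psi(y)$. If $\tau>-1/4$, then $x<3/4$ and $0<x-y<1/2$, so log-convexity gives
\[
\log2\le\tfrac12(\log\psi)'(3/4)=\tfrac12\big\{3/4+\varphi(3/4)/\Phi(3/4)\big\}<0.58 .
\]
This is false, so $\tau\le-1/4$. The ratio $\Phi(v)/\Phi(v+1/4)$ increases in $v$, because $\Phi$ is log-concave. Therefore
\[
\cR(\Upsilon)=\frac16+\frac12\PP(\tau<Z<0)=\frac16+\frac13\Big(1-\frac{\Phi(a/2)}{\Phi(a/2-\tau)}\Big)\ge\frac16+\frac13\Big(1-\frac{\Phi(1/2)}{\Phi(3/4)}\Big).
\]
Since $\Phi(1/2)/\Phi(3/4)<0.895$, the right side exceeds $1/5$.\qed

\section{Proofs for Section~\ref{sec:refit}}

\subsection{Proof of Theorem~\ref{thm:suff}}

Translate so that $\mu_1=0$, and project $Z$ onto the span of the means. This does not increase the loss, and now $Z$ and $S$ determine each other.

Given $Z$, draw $\eta'$ from the conditional law of $\eta$, independently of $(X,Y)$. Put $\theta=(\eta-\eta')/|\eta-\eta'|$, with $\theta=0$ if $\eta=\eta'$. For an independent $\xi\sim N(0,I_K)$, define
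\[
W=\xi+\big(|\ip\xi\theta|-\ip\xi\theta\big)\theta .
\]
Given $Z$, the law of $\theta$ is symmetric. Hence $W$ is standard normal and independent of $Z$, and $(Z,W)$ is admissible. By exchangeability of $(\eta,\eta')$,
\[
t:=\E\ip W\eta=\sqrt{2/\pi}\;\E\ip\theta\eta=\E|\eta-\eta'|/\sqrt{2\pi}.
\]
Give $(Z,W)$ the class means $(\mu_k,te_k)$. By \eqref{eq:L3}, its loss is $\cL(Z,M)-t^2/2$. This is at least $\cL^*$, so $t^2\le2\eps$, that is,
\[
\E|\eta-\eta'|\le\sqrt{4\pi\eps}.
\]
Jensen's inequality gives the first claim.

The label $J'=\arg\max_k\eta'_k$ is a randomized classifier based on $S$. By exchangeability again,
\[
\cR^*(S)-\cR^*\le\E(\eta_J-\eta_{J'})=\tfrac12\E\ip{e_J-e_{J'}}{\eta-\eta'}\le\frac{\E|\eta-\eta'|}{\sqrt2}\le\sqrt{2\pi\eps}.
\]
This is the second claim.\qed

\subsection{Proof of Theorem~\ref{thm:refit}}

In Lemma~\ref{lem:transfer} the posterior $q$ is monotone, so $\min_\tau\cR^\circ(\tau)=\cR^*$. Hence $\inf_\tau\cR(\tau)\le\cR^*+\delta(\eps,\Delta)$.

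An empirical distribution function deviates uniformly by more than $x$ with probability at most $2e^{-2nx^2}$ (Massart, 1990). Apply this to each term of
\[
\cR(\tau)=\PP(Y=2,T\le\tau)+\PP(Y=1,T>\tau),
\]
with $x=\sqrt{\log(4/\alpha)/(2n)}$. With probability at least $1-\alpha$, the empirical risk is uniformly within $2x$ of $\cR$. Its minimizer is then within $4x$ of the best threshold.\qed

\section{Technical Lemmas}\label{app:lem}

We use the following standard facts.
\begin{itemize}
\item[(F1)] The Gibbs variational inequality: $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$.
\item[(F2)] If $Z$ and $\xi$ have densities and finite second moments, and are optimally coupled for quadratic cost, then $h((Z+\xi)/2)\ge\{h(Z)+h(\xi)\}/2$ (McCann, 1997).
\item[(F3)] For locally Lipschitz $f\in L^1(\gamma)$, $\int|f-\int f\,d\gamma|\,d\gamma\le\sqrt{\pi/2}\int|\nabla f|\,d\gamma$ (Pisier, 1986).
\item[(F4)] The law $N(m,I)$ conditioned on a convex set of positive measure has covariance at most $I$ (Brascamp and Lieb, 1976).
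\end{itemize}

The first lemma bounds the optimal loss and the spread of the means of classes that can be confused.

\begin{lemma}\label{lem:apriori}
Every fitted model satisfies $V(M)\le4\cL(Z,M)+4H(J\mid Y)+8H(Y\mid J)$. If $r\in(0,1/2]$, $\cR^*\le r$ and $L=\log(K/r)$, then
\[
\cL^*\le8rL,\qquad V(M)\le4\eps+56rL .
\]
\end{lemma}

\begin{proof}
Given $J$, let $\xi\sim\gamma$ be the image of $Z$ under the optimal transport map, and put $Z'=(Z+\xi)/2$. By (F2),
\[
h(Z'\mid J)\ge\tfrac12h(Z\mid J)+\tfrac12(c_p+p/2).
\]
Entropy is at most Gaussian cross-entropy. Together with the orthogonality in \eqref{eq:V}, this gives
\begin{align*}
h(Z'\mid J)&\le H(Y\mid J)+c_p+\tfrac12\E|Z'-\mu_Y/2|^2\\
&\le H(Y\mid J)+c_p+\tfrac14\E|Z-M\eta|^2+\tfrac p4+\tfrac18V(M).
\end{align*}
Combining the two displays with $h(Z)\le H(J)+h(Z\mid J)$ yields
\[
h(Z)\le H(J)+2H(Y\mid J)+c_p+\tfrac12\E|Z-M\eta|^2+\tfrac14V(M).
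\]
Insert this into \eqref{eq:L2}, and use \eqref{eq:V} and $\cI(X;Y)\ge H(J)-H(J\mid Y)$. The first claim follows.

By Fano's inequality, a label that can be guessed with error at most $r$ has conditional entropy at most $r\log(eK/r)\le2rL$. This applies to $H(Y\mid J)$ and $H(J\mid Y)$. Now take $M=aI_K$ and $Z=ae_J+\xi$, with $a^2=4L$ and $\xi\sim\gamma$ independent. The largest coordinate of $Z$ identifies $J$ with error at most $Ke^{-a^2/4}=r$. By \eqref{eq:L2},
\[
\cL^*\le\cI(X;Y)-\cI(J;Z)+a^2\cR^*\le H(Y\mid J)+H(J\mid Z)+4rL\le8rL .
\]
The last claim follows from the first two.
\end{proof}

The second lemma passes from minimizing sequences to minimizers.

\begin{lemma}\label{lem:limit}
Suppose the classes overlap, and let $(Z_n,M_n)$ be fitted models in a fixed dimension with $\eps_n\to0$. After translations and along a subsequence, $M_n\to M$ and $(Z_n,Y)$ converges in law to $(Z,Y)$, where $\cL(Z,M)=\cL^*$. At every such minimizer, $\mu_k=\E[Z\mid Y=k]$, $Z\sim\rho$, $\nabla u(Z)=M\eta$, and $\eta$ is almost surely a function of $M\eta$.
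\end{lemma}

\begin{proof}
We have $V(M)=\frac12\sum_{j,k}\E[\eta_j\eta_k]\,|\mu_j-\mu_k|^2$. By Lemma~\ref{lem:apriori} and overlap, the $M_n$ are bounded once their first columns are translated to zero. By (F1), $\KL(Z_n\|\gamma)\ge\frac14\E|Z_n|^2-\frac p2\log2$, so \eqref{eq:L3} bounds $\E|Z_n|^2$.

Pass to limits of $M_n$ and of the laws of $(Z_n,\eta)$, and realize $Z$ by sampling it conditionally on $\eta$. In \eqref{eq:L3}, the divergence is lower semicontinuous and the other terms converge by uniform integrability. So the limit is a minimizer. The identity $\E[f(Z_n);Y=k]=\E f(Z_n)\eta_k$ gives the convergence of $(Z_n,Y)$.

Minimizing \eqref{eq:L2} over $\mu_k$ gives the class means, and Theorem~\ref{thm:structure} gives the next two properties. The canonical minimizer $Z^\circ$ for $M$ also has zero excess loss, so $\eta$ is a function of $Z^\circ$ by Theorem~\ref{thm:suff}. But $Z^\circ$ is independent of $\eta$ given $M\eta$. Hence $\eta=\E[\eta\mid Z^\circ,M\eta]=\E[\eta\mid M\eta]$.
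\end{proof}

The last lemma compares a fitted binary model with the optimum for the same means. Replace $Z$ by its projection $T$, with means $\mp a$ and $a=\Delta/2$. This does not increase the loss. Let $u,\rho$ be given by Theorem~\ref{thm:structure} in dimension one. Then $m=u'$ is nondecreasing with values in $[-a,a]$, and $q=(1+m/a)/2$ is the posterior of class 2 at the optimum. Put
\[
\cR^\circ(\tau)=\int_{-\infty}^\tau q\rho+\int_\tau^\infty(1-q)\rho .
\]

\begin{lemma}\label{lem:transfer}
For every $\tau\in[-\infty,\infty]$, $\cR(\tau)\le\cR^\circ(\tau)+\delta(\eps,\Delta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:split}, $\E G+\KL(T\|\rho)\le\eps$. For $s>0$, the argument of \eqref{eq:shift} gives
\[
G\ge s\Delta\{q(T-s)-\eta_2\},\qquad G\ge s\Delta\{\eta_2-q(T+s)\}.
\]
Use the first inequality when $T>\tau$ and the second otherwise. Pinsker's inequality then yields
\[
\cR(\tau)\le\frac\eps{s\Delta}+\sqrt{\frac\eps2}+\int_{-\infty}^\tau q(z+s)\rho(z)\,dz+\int_\tau^\infty\{1-q(z-s)\}\rho(z)\,dz .
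\]
Convexity of $u$ gives $\rho(z+x)\ge\rho(z)e^{(m(z)-z)x-x^2/2}$. Integrating over $x$ shows that $\rho\le(2\pi)^{-1/2}$. Also $\int\{q(z+s)-q(z)\}\,dz\le s$. The two integrals therefore sum to at most $\cR^\circ(\tau)+2s/\sqrt{2\pi}\le\cR^\circ(\tau)+s$. Optimizing over $s$ completes the proof.
\end{proof}

\end{document}
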